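\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[linesnumbered,ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfx}{\mathbf{x}}

\title{A Short Proof of Straggler Optimality for Coded Matrix\\ Computations in D2D-Enabled Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded matrix computation allows a federated learning (FL) server to finish an iteration without waiting for its slowest clients. Das, Ramamoorthy, Love and Brinton gave a scheme, based on device-to-device (D2D) exchanges, in which each client combines only $s+1$ data blocks and any $s$ stragglers are tolerated. Their proof uses a neighborhood bound from earlier work, a case analysis, Hall's marriage theorem and the Schwartz--Zippel lemma. In this paper, we prove the same theorem in two paragraphs and quote none of these results. If the responding clients are listed in increasing order and the unknowns are rotated by $s$ places, then every diagonal entry of the system matrix is a random coefficient. A cofactor expansion completes the proof.
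\end{abstract}

\noindent\textbf{\textit{Index Terms---}} Coded Computing, Federated Learning, Stragglers, Cyclic Assignment.

\section{Introduction}
\label{sec:intro}

In federated learning (FL), a model is trained on data that is spread over many edge devices, and a few slow or failed devices, called stragglers, can hold up an entire iteration. When the training is linearized \cite{prakash,dhakal}, the main task is a matrix-vector product $\bfA^T\bfx$, which can be protected by coding \cite{lee,yu}. The matrix is split into $k_A$ blocks, and each of $n$ clients works on one linear combination of them. Such a scheme is straggler-optimal if any $k_A$ results determine the product, so that $s=n-k_A$ clients may fail.

Das, Ramamoorthy, Love and Brinton \cite{d2d} showed that random combinations of just $s+1$ cyclically consecutive blocks are straggler-optimal. This limits both the device-to-device (D2D) traffic and the amount of data that a client sees. Their proof, which also appears in \cite{lowweight}, matches equations to unknowns by verifying the condition of Hall's theorem \cite{hall} for every subset of the equations, and then applies the Schwartz--Zippel lemma \cite{schwartz}. Their later papers on lower-weight schemes \cite{allerton,sparsity} follow the same route with a different count. The general criterion of Dau et al.\ \cite{dau} for sparse generator matrices also rests on Hall's theorem.

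In this work, we show that no subsets need to be examined: one fixed ordering of the unknowns puts random coefficients along the whole diagonal, whichever clients straggle. The two elementary ideas that we use are known. Matching the $j$-th smallest element of a set to the $j$-th of a sequence of intervals is how Bonin, de Mier and Noy describe the bases of lattice path matroids, including uniform matroids \cite[Thm.~3.3]{bonin}. Induction on leading minors is a standard way to treat a matrix with a random diagonal; see Friedland and Giladi \cite{friedland} for a quantitative result. Our contribution is the observation that, after a rotation by $s$, the first idea applies directly to the cyclic scheme of \cite{d2d}. Both steps are proved in full below.

\section{Network and Learning Architecture}
\label{sec:system}

We use the model of \cite{d2d}. There are $n=k_A+s$ clients $W_0,\dots,W_{n-1}$, where $0\le s<k_A$. For $i<k_A$, client $W_i$ is \emph{active} and owns the block-column $\bfA_i$ of the data matrix
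\[
\bfA=\begin{bmatrix}\bfA_0&\bfA_1&\dots&\bfA_{k_A-1}\end{bmatrix}\in\mathbb{R}^{t\times r}.
\]
The other $s$ clients are \emph{passive}: they compute, but own no data. Blocks travel between clients over D2D links. The server broadcasts $\bfx\in\mathbb{R}^t$ and knows the coding coefficients. To obtain $\bfA^T\bfx$, it must find the $k_A$ vector unknowns $\bfA_q^T\bfx$ from the results that it receives.

Throughout, \emph{block indices are read modulo $k_A$, while client indices are ordinary integers}. The random coefficients are independent, and each has a continuous distribution. By this we mean only that every single value has probability zero.

\section{Homogeneous Edge Computing}
\label{sec:homogeneous}

\begin{algorithm}[t]
\caption{The matrix-vector scheme of \cite{d2d}}
\label{alg:matvec}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{Blocks $\bfA_0,\dots,\bfA_{k_A-1}$, vector $\bfx$, and $n=k_A+s$ clients.}
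\For{$i\gets 0$ \KwTo $k_A-1$}{
$W_i$ collects $\bfA_{i+1},\dots,\bfA_{i+s}$ and forms a random linear combination $\tilde{\bfA}_i$ of $\bfA_i,\dots,\bfA_{i+s}$\;
}
\For{$i\gets 0$ \KwTo $s-1$}{
$W_i$ forms a fresh random combination $\tilde{\bfA}_{k_A+i}$ of the same blocks and passes it to $W_{k_A+i}$\;
}
Every client $W_i$ computes $\tilde{\bfA}_i^T\bfx$\;
\Output{$\bfA^T\bfx$, decoded from the first $k_A$ results to reach the server.}
\end{algorithm}

Suppose that all blocks have the same size, and that the jobs are assigned as in Alg.~\ref{alg:matvec}.\footnote{The sums in the pseudocode of \cite{d2d} omit the client's own block $\bfA_i$. This is a misprint: the text, figures and proof there all include it, as does \cite[Alg.~1]{lowweight}. Without it, for $k_A=2$ and $s=1$, only $W_1$ would use $\bfA_0$.} Since $k_A+i$ and $i$ are the same block index, one formula describes active and passive clients alike. For $0\le i\le n-1$, client $W_i$ returns
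\begin{equation}
\label{eq:result}
\tilde{\bfA}_i^T\bfx=\sum_{q\in T_i}r_{i,q}\,\bfA_q^T\bfx,
\end{equation}
where $T_i=\{i,i+1,\dots,i+s\}$ modulo $k_A$ and the $r_{i,q}$ are the random coefficients. We put $r_{i,q}=0$ for $q\notin T_i$. The following is the main theorem of \cite{d2d}.

\begin{theorem}[{\cite[Thm.~1]{d2d}}]
\label{thm:main}
With probability one, Alg.~\ref{alg:matvec} is resilient to any $s=n-k_A$ stragglers. That is, the coefficients are such that, for all $\bfA$ and $\bfx$, the results of every set of $k_A$ clients determine $\bfA^T\bfx$.
\end{theorem}

\begin{proof}
Fix $k_A$ responding clients, with indices $i_0<i_1<\dots<i_{k_A-1}$. Exactly $i_j-j$ of the $s$ stragglers have an index below $i_j$. Hence $0\le i_j-j\le s$, or equivalently,
\begin{equation}
\label{eq:key}
i_j\;\le\;j+s\;\le\;i_j+s.
\end{equation}
Thus $j+s\in T_{i_j}$. List the $k_A$ unknowns in the rotated order $\bfA_s^T\bfx,\bfA_{s+1}^T\bfx,\dots,\bfA_{s+k_A-1}^T\bfx$. The received equations \eqref{eq:result} then have the system matrix $\bfH$ with entries $h_{j,\ell}=r_{i_j,\ell+s}$, $0\le j,\ell<k_A$. By \eqref{eq:key}, every diagonal entry $h_{j,j}$ is one of the random coefficients.

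Let $d_j$ be the determinant of the top-left $j\times j$ submatrix of $\bfH$, with $d_0=1$. Expanding $d_{j+1}$ along its last row gives
\[
d_{j+1}=h_{j,j}\,d_j+e_j,
\]
where $d_j$ and $e_j$ involve only entries other than $h_{j,j}$. Condition on those entries, of which $h_{j,j}$ is independent. If $d_j\ne0$, then $d_{j+1}$ vanishes only when $h_{j,j}$ takes the single value $-e_j/d_j$, which has probability zero. By induction, $\det\bfH=d_{k_A}\neq0$ with probability one. There are finitely many sets of $k_A$ clients, so with probability one all of their system matrices are invertible, and the server can solve for the unknowns.
\end{proof}

\begin{example}
Let $k_A=5$ and $s=2$, and suppose that $W_1$ and $W_4$ straggle. The rows correspond to $W_0,W_2,W_3,W_5,W_6$ and the columns to $\bfA_2,\bfA_3,\bfA_4,\bfA_0,\bfA_1$, so
\[
\bfH=\begin{bmatrix}
\boxed{r_{0,2}}&0&0&r_{0,0}&r_{0,1}\\
r_{2,2}&\boxed{r_{2,3}}&r_{2,4}&0&0\\
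0&r_{3,3}&\boxed{r_{3,4}}&r_{3,0}&0\\
r_{5,2}&0&0&\boxed{r_{5,0}}&r_{5,1}\\
r_{6,2}&r_{6,3}&0&0&\boxed{r_{6,1}}
\end{bmatrix}.
\]
The diagonal picks the last block of a client before the first straggler, the middle block between the two stragglers, and the first block after both.
\end{example}

\begin{remark}
The proof does not use $s<k_A$. For $s\ge k_A$, each $T_i$ consists of all block indices, and \eqref{eq:result} is the encoding of \cite[Alg.~1]{lowweight}. The same two paragraphs therefore prove \cite[Thm.~1]{lowweight} for every $s$.
\end{remark}

\begin{remark}
\label{rem:band}
Only the $k_A(s+1)$ coefficients $r_{i,j+s}$ with $0\le j<k_A$ and $j\le i\le j+s$ can appear on a diagonal. The proof is unchanged if the other $s(s+1)$ coefficients of Alg.~\ref{alg:matvec} are set to zero. What remains is the band pattern displayed in \cite[Sec.~III]{dau}. In it, each block enters exactly $s+1$ results, the fewest that can survive $s$ stragglers.
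\end{remark}

\section{Heterogeneous Edge Computing}
\label{sec:hetero}

The second theorem of \cite{d2d} follows from the first by splitting strong clients into weak ones. This reduction is due to \cite{d2d}, and we include it for completeness. Each client $W_i$ now has an integer strength $c_i\ge1$, determined by its type. It processes $c_i\alpha$ columns in the time that a client of strength one needs for $\alpha$ columns, and if it is active, it owns $c_i\alpha$ columns of $\bfA$. Put
\[
\bar{k}_A=\sum_{i=0}^{k_A-1}c_i,\qquad \bar{s}=\sum_{i=k_A}^{n-1}c_i.
\]
Every type is assumed to have fewer passive than active clients, so $\bar{s}<\bar{k}_A$.

\begin{theorem}[{\cite[Thm.~2]{d2d}}]
(a) This system can be operated as a homogeneous system of $\bar{k}_A$ active and $\bar{s}$ passive virtual clients of strength one. (b) If Alg.~\ref{alg:matvec} is applied to the virtual clients, then with probability one it is resilient to any $\bar{s}$ of them.
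\end{theorem}

\begin{proof}
Let $W_i$ act as $c_i$ virtual clients. It can process $\alpha$ columns for each of them in the time that a client of strength one needs for its job. If $W_i$ is active, cut its data into $c_i$ blocks of $\alpha$ columns and give one to each virtual client. This proves (a). Part (b) is Theorem~\ref{thm:main} with parameters $\bar{k}_A$ and $\bar{s}$.
\end{proof}

\begin{remark}
In terms of physical devices, any set of clients whose strengths sum to at most $\bar{s}$ may straggle.
\end{remark}

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

In this section, we compare the proof of Theorem~\ref{thm:main} with the closest arguments known to us; Table~\ref{table:steps} gives a summary. The papers \cite{allerton,sparsity} treat a different assignment, so for them we consider their argument as transferred to Alg.~\ref{alg:matvec}.

\begin{table}[t]
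\caption{Steps used to establish Theorem~\ref{thm:main}.}
\label{table:steps}
\centering
\small
\begin{tabular}{lccc}
\toprule
Step & \cite{d2d,lowweight} & \cite{allerton,sparsity} & \textbf{Here}\\
\midrule
Cyclic neighborhood bound & yes & yes & \textbf{no}\\
Cases on subsets of clients & yes & yes & \textbf{no}\\
Hall's theorem & yes & yes & \textbf{no}\\
Schwartz--Zippel lemma & yes & yes & \textbf{no}\\
Inequality \eqref{eq:key} & no & no & \textbf{yes}\\
Cofactor induction & no & no & \textbf{yes}\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Matching Equations to Unknowns}: The proof in \cite{d2d,lowweight} imports from \cite[App.~C]{partial} the bound that any $\delta\ge1$ active clients involve at least $\min(s+\delta,k_A)$ unknowns. It then accounts for the supports repeated by the passive clients, separately for sets of at most $2s$ and of more than $2s$ equations, and applies Hall's theorem. The count in \cite[Lemma~1]{sparsity} instead divides a set of clients into its active and passive members. For Alg.~\ref{alg:matvec} this is shorter, but it still needs the cyclic bound, a separate case for sets with no active member, and Hall's theorem. One could also combine the band of Remark~\ref{rem:band} with \cite[Lemmas~2--4]{dau}, which again pass through a condition on all subsets and Hall's theorem. In our proof, inequality \eqref{eq:key} replaces this entire stage. This is the main simplification.

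\medskip\noindent\textbf{Invertibility}: The proofs in \cite{d2d,lowweight,allerton,sparsity} specialize the coefficients to a permutation matrix and then quote the Schwartz--Zippel lemma. Our second paragraph is the degree-one case of the usual induction behind that lemma. It needs only that a nontrivial linear equation in one variable has one solution, and it applies directly to every continuous distribution.

\medskip\noindent\textbf{Scope}: Inequality \eqref{eq:key} relies on each client $W_i$ using the blocks $i,\dots,i+s$. It covers both theorems of \cite{d2d} for all of their parameters. We make no claim about the lower-weight or matrix-matrix schemes of \cite{lowweight,allerton,sparsity}.

\end{document}
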